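# Sharp Estimates for Compactly epi-Lipschitzian Convex Sets in Normed and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Borwein, Lucet and Mordukhovich proved that a compactly epi-Lipschitzian closed convex set has nonempty interior relative to a closed affine subspace of finite codimension. We establish a sharp quantitative form of their theorem. Let $C$ be closed and convex, and suppose that $C+K$ contains the unit ball, where $K$ is bounded and has Kolmogorov width $d_n(K)<1$. Then $C$ contains balls of codimension at most $n$ of every radius less than $(1-d_n(K))/(n+1)$. In Hilbert spaces the denominator improves to $\sqrt{n+1}$. For every $n$ these constants are optimal, in $\ell_1$ and $\ell_2$ respectively.

We deduce an estimate for convex functions and new inequalities between the successive radii of convex bodies.

Keywords: Compactly epi-Lipschitzian set, convex set, finite codimension, Kolmogorov width, successive radii

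## 1. Introduction

Compactly epi-Lipschitzian (CEL) sets go back to Borwein and Strójwas [4], and the narrower class of epi-Lipschitz-like (ELL) sets to Borwein [2]. Both notions supply the compactness that nonsmooth calculus needs in infinite dimensions. For a nonempty convex set $C$ in a normed space with unit ball $B$, the CEL property amounts to an inclusion
$$\rho B\subset C+K \tag{1.1}$$
with $\rho>0$ and $K$ compact and convex [3, Proposition 2.10]. The main theorem of Borwein, Lucet and Mordukhovich [3, Theorem 2.5] describes the closed convex sets with this property. They are the ones whose affine hull is closed and of finite codimension and whose relative interior is nonempty, and they are all ELL.

Dual descriptions of the CEL property were found by Ioffe [9], and Fabian and Mordukhovich [6] compared it with sequential normal compactness. For the convex case see also [13, Theorem 1.21 and Remark 1.27] and [5]. The versions of the structure theorem known to us are qualitative. They produce a ball of finite codimension inside $C$, but give no lower bound for its radius in terms of the data in (1.1).

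Estimates are available for neighboring problems. If $C$ is symmetric about the origin and $K$ lies in an $n$-dimensional subspace, the projection theorem of Kadec and Snobar [10] gives a ball of codimension $n$ and radius $\rho/(1+\sqrt n)$. We shall see that this fails without symmetry. Raja [15] showed that when the unit ball of a separable Banach space is covered by $m$ closed convex sets, one of them contains a ball of some finite codimension with radius of order at least $1/m$. Kania and Maślany [11] found the exact value $m^{-1/2}$ for infinite dimensional Hilbert spaces. Those bounds depend on the number of pieces, whereas (1.1) is a covering by infinitely many translates of $C$.

In Euclidean space, González Merino [7] proved that a convex body with an $i$-dimensional projection containing a unit ball contains an $i$-dimensional ball of radius $1/i$. He obtained the optimal value $1/\sqrt2$ for planar projections in $\mathbb R^3$. A recent related estimate of González Merino, Marín Gimeno and Runge [8] loses a factor $2^n$ in codimension $n$.

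Our aim is to find the best radius that (1.1) guarantees for closed convex sets, without symmetry. The loss in codimension $n$ turns out to be exactly $n+1$ in the class of normed spaces, and exactly $\sqrt{n+1}$ in the class of Hilbert spaces. Balls of the same size can be used in the definition of the ELL property.

Section 2 contains this result, Theorem 2.3, and its proof. The Hilbert case is the harder one and rests on an inequality for quadratic forms on polytopes. Section 3 gives consequences for convex functions and for successive radii.

## 2. Balls of Finite Codimension in CEL Convex Sets

### 2.1. The main result: statement and comments

All spaces are real. We write $B$ for the closed unit ball of a normed space $X$, and $B_Y:=B\cap Y$ for a subspace $Y$. The relative interior $\operatorname{ri}C$ is taken in the affine hull $\operatorname{aff}C$, and $C^\circ:=\{x^*:\sup_C x^*\le1\}$ is the polar set.

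**Definition 2.1** ([2, 4]). Let $C\subset X$.

(i) $C$ is *CEL* if each $x\in C$ admits a neighborhood $N_x$, a neighborhood $U$ of $0$, a compact convex set $K$ and $\epsilon>0$ such that $C\cap N_x+\lambda U\subset C+\lambda K$ for $0<\lambda<\epsilon$.

(ii) $C$ is *ELL* if each $x\in C$ admits a neighborhood $N_x$, a convex set $\Omega$ with weak\* locally compact polar and $\epsilon>0$ such that $C\cap N_x+\lambda\Omega\subset C$ for $0<\lambda<\epsilon$.

**Definition 2.2.** (i) A *ball of radius $r>0$ and codimension $n$* is a set $c+rB_Y$, where $c\in X$ and $Y$ is a closed subspace of codimension $n$.

(ii) The (affine) *Kolmogorov width* of a bounded set $K$ is
$$d_n(K):=\inf_A\ \sup_{k\in K}\operatorname{dist}(k,A),$$
where $A$ runs over the affine subspaces of dimension at most $n$.

**Theorem 2.3.** *Let $C$ be a closed convex subset of a normed space $X$, and let $n\ge0$ be an integer. Assume that $\rho B\subset C+K$ for a bounded set $K$ with $d_n(K)<\rho$. Let $r>0$ satisfy*
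$$r<\frac{\rho-d_n(K)}{n+1}$$
*or, when $X$ is a Hilbert space, only*
$$r<\frac{\rho-d_n(K)}{\sqrt{n+1}}.$$
*Then:*

(i) *$C$ contains a ball of radius $r$ and codimension at most $n$.*

(ii) *$\operatorname{aff}C$ is closed and of codimension at most $n$, and $\operatorname{ri}C\ne\emptyset$.*

(iii) *$C$ is ELL. At each point of $C$ one can take $\epsilon=1$ and let $\Omega$ be a ball of radius $r$ and codimension at most $n$.*

*Both bounds are optimal, even if arbitrary finite codimension is allowed:*

(iv) *Given $n\ge0$, $0\le\delta<\rho$ and $p\in\{1,2\}$, the space $\ell_p$ contains a closed convex set $C$ and a bounded set $K$ such that $\rho B\subset C+K$, $d_n(K)\le\delta$, and every ball of finite codimension in $C$ has radius at most $(\rho-\delta)/(n+1)^{1/p}$. For $\delta=0$ the set $K$ is compact and convex.*

**Remark 2.4.** If $K$ is precompact, then $d_n(K)\to0$. Hence (ii) and (iii) contain the principal implications of [3, Theorem 2.5], which lead from the CEL property to finite codimension, nonempty relative interior and the ELL property. In addition, the radius and the codimension are now controlled by $\rho$ and $K$ alone, uniformly in $C$. By (iv), no positive radius depending only on $\rho$ works for all compact sets $K$.

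**Remark 2.5.** The boundedness of $K$ cannot be dropped, even in Hilbert space. Let $C\subset\ell_2\times\mathbb R$ be the epigraph of the function $\sum_k|x_k|^{2k}$ from [3, Remark 4.3]. Then $C+\mathbb R(0,1)$ is the whole space. Suppose that $c+rB_Y\subset C$, with $Y$ closed and of finite codimension. Let $y_k$ be the orthogonal projection of $(e_k,0)$ onto $Y$. The $k$-th coordinate of $c+ry_k$ tends to $r$, while its component in $\mathbb R$ stays bounded. Therefore $r\le1$.

In incomplete spaces even the qualitative conclusion can fail. Give the finitely supported sequences the supremum norm, and let $C$ be the epigraph of the $\ell_1$ norm. This set is closed and convex, and $C+\mathbb R(0,1)$ is again the whole space. So is $\operatorname{aff}C$, yet $C$ has empty interior and thus is not CEL. Condition (v) of [3, Theorem 2.5], that $C+E$ have interior for some finite dimensional subspace $E$, is therefore not sufficient in arbitrary normed spaces. We make no use of that condition.

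### 2.2. Proof of the main theorem: normed spaces

We begin by deducing the theorem from the results proved below.

*Proof of Theorem 2.3.* Put $\kappa:=\sqrt{n+1}$ if $X$ is a Hilbert space and $\kappa:=n+1$ otherwise. Choose $\delta>d_n(K)$ with $r<(\rho-\delta)/\kappa$. Lemma 2.6 provides a bounded closed convex set $C_0\ni0$ and a subspace $E$ of dimension at most $n$ such that $B\subset C_0+E$ and $C$ contains a translate of $(\rho-\delta)C_0$. By Proposition 2.7, or by Proposition 2.11 in the Hilbert case, $C_0$ contains a ball of radius $r/(\rho-\delta)$ and codimension $\dim E$. This proves (i).

Applying (i) with a slightly larger radius, we obtain (ii) and (iii) from Lemma 2.8. Assertion (iv) is Example 2.12. □

The first lemma uses Rådström's cancellation argument [14].

**Lemma 2.6.** *Let $C$ be closed and convex, let $K$ be bounded with $\rho B\subset C+K$, and let $d_n(K)<\delta<\rho$. There are a point $z$, a subspace $E$ with $\dim E\le n$, and a bounded closed convex set $C_0\ni0$ such that*
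$$B\subset C_0+E\qquad\text{and}\qquad z+(\rho-\delta)C_0\subset C.$$

*Proof.* Since $K$ is bounded, $K\subset K_0+\delta B$ for a compact convex set $K_0$ of dimension at most $n$. The set $C+K_0$ is closed and convex, and $\rho B\subset C+K_0+\delta B$. Comparing support functions gives $(\rho-\delta)B\subset C+K_0$.

Write $0=z+k$ with $z\in C$ and $k\in K_0$, and put $E:=\operatorname{span}(K_0-k)$. Then
$$(\rho-\delta)B\subset(C-z)+(K_0-k).$$
As $K_0-k$ is bounded, $C_0:=sB\cap(\rho-\delta)^{-1}(C-z)$ has the required properties for large $s$. □

Next we use the classical device of a simplex of maximal volume, choosing it among the simplices in $C$ parallel to $E$. An argument in codimension one, based on a chord, appears in [7] and is iterated in [8, Section 4].

**Proposition 2.7.** *Let $C\ni0$ be a bounded convex set, and let $E$ be an $n$-dimensional subspace with $B\subset C+E$. For $0<t<1/(n+1)$ there are a point $c$ and a continuous linear projection $\pi$ of $X$ with kernel $E$ such that*
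$$c+t\pi(C)\subset C. \tag{2.1}$$
*In particular, $C$ contains a ball of radius $t$ and codimension $n$.*

*Proof.* Put $X_0:=\operatorname{span}C$, $E_0:=E\cap X_0$ and $m:=\dim E_0$. We first construct a linear projection $\pi$ of $X_0$ with kernel $E_0$ that satisfies (2.1). For $m=0$, take the identity and $c=0$. Assume from now on that $m\ge1$.

Step 1: Supporting functionals. Consider the convex set
$$S:=\{(x_1-x_0,\dots,x_m-x_0):x_0,\dots,x_m\in C\}\subset X_0^m.$$
It contains each tuple having one entry in $C-C$ and all other entries zero, so it is absorbing in $X_0^m$. Thus $S_0:=S\cap E_0^m$ is a bounded convex neighborhood of $0$ in $E_0^m$.

Let $v=(v_1,\dots,v_m)$ maximize the absolute value of the determinant on $\overline{S_0}$. It is a basis of $E_0$, with dual basis $v_1^*,\dots,v_m^*$. Differentiating the determinant along the segment from $v$ to $u\in S_0$ gives
$$\sum_{i=1}^m v_i^*(u_i)\le m.$$
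Hence, on $E_0^m$, the functional on the left is dominated by $m$ times the Minkowski functional of $S$. The Hahn–Banach theorem yields linear extensions $f_i$ of $v_i^*$ to $X_0$ with $\sum_{i=1}^m f_i(x_i-x_0)\le m$ for all $x_0,\dots,x_m\in C$.

Put $f_0:=-\sum_{i=1}^m f_i$. Then $\sum_{i=0}^m\sup_C f_i\le m$, so we can fix numbers $s_i\ge\sup_Cf_i$ with $\sum_{i=0}^ms_i=m$.

Step 2: The projection. Let $\tau:=mt/(1-t)$, so that $0<\tau<1$ and $t=\tau/(\tau+m)$. Since $\tau v\in S_0$, there are $x_0,\dots,x_m\in C$ with $x_i-x_0=\tau v_i$ for $i\ge1$. For $x\in C$, the numbers $\tau$ and $s_i-f_i(x)$, $0\le i\le m$, are nonnegative and have sum $\tau+m$. Therefore $C$ contains the point
$$\frac{\tau x+\sum_{i=0}^m(s_i-f_i(x))x_i}{\tau+m}
=\frac{\sum_{i=0}^ms_ix_i}{\tau+m}+t\Big(x-\sum_{i=1}^mf_i(x)v_i\Big).$$
This is (2.1) with $\pi(x):=x-\sum_{i=1}^m f_i(x)v_i$.

Step 3: Extension and continuity, for any $m\ge0$. We have $X=X_0+E$. Extend $\pi$ by zero on a complement of $E_0$ in $E$. The result is a projection of $X$ with kernel $E$, and
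$$\pi(B)\subset\pi(C)\subset t^{-1}(C-c).$$
So $\pi$ is continuous, and its range $Y$ is closed and of codimension $n$. Finally, $B_Y\subset\pi(B)$ gives $c+tB_Y\subset C$. □

**Lemma 2.8.** *If a convex set $C$ contains a ball of radius $r'>r>0$ and codimension at most $n$, then* (ii) *and* (iii) *of Theorem 2.3 hold.*

*Proof.* After a translation, the ball is $r'B_Y$. The subspace $X_0:=\operatorname{aff}C$ contains $Y$, so it is closed and has codimension at most $n$.

Choose $c_1,\dots,c_m\in C$ whose classes form a basis of $X_0/Y$. The map $(y,t)\mapsto y+\sum t_ic_i$ is a topological isomorphism of $Y\times\mathbb R^m$ onto $X_0$. It sends
$$\tfrac{r'}2B_Y\times\{t\ge0:\textstyle\sum t_i\le\frac12\}$$
into $C$. Hence $c'+\eta B_{X_0}\subset C$ for some $c'$ and some $\eta>0$, which proves (ii).

With $s:=1-r/r'$, convexity gives $sc'+rB_Y+s\eta B_{X_0}\subset C$. For $x\in C$ set
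$$N_x:=x+s\eta B,\qquad \Omega:=sc'-x+rB_Y.$$
If $z\in C\cap N_x$, then $z+\Omega\subset C$, and so $z+\lambda\Omega\subset C$ for $0\le\lambda\le1$.

The polar $\Omega^\circ$ is weak\* closed. A subset of it is norm bounded as soon as it is bounded at $sc'-x$ and on a basis of a complement of $Y$. By the Banach–Alaoglu theorem, $\Omega^\circ$ is weak\* locally compact. □

### 2.3. Proof of the main theorem: an inequality on polytopes

The Hilbert space estimate will follow by duality from the next result. Here $e_1,\dots,e_M$ is the standard basis of $\mathbb R^M$.

**Proposition 2.9.** *Let $L\subset\mathbb R^M$ be a subspace of codimension $k$, and let $w\in(0,\infty)^M$. Assume that $\Pi:=(w+L)\cap[0,\infty)^M$ is bounded. For every linear map $A$ from $\mathbb R^M$ to a Euclidean space,*
$$\inf_{A'}\Big(\sum_{j=1}^Mw_j\|A'e_j\|\Big)^2\le k\Big(\max_{\xi\in\Pi}\|A\xi\|^2-\|Aw\|^2\Big),$$
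*where $A'$ runs over the linear maps into the same space that agree with $A$ on $L$.*

A related lower bound for quadratic forms on central sections of the cube is due to Ball and Prodromou [1]. The weights $\gamma_j$ in our proof are a regularized form of Lewis's change of density [12]. Neither result is needed below.

We write $\preceq$ for the semidefinite order and $\circ$ for the entrywise product. The diagonal of a matrix $Z$ is $\operatorname{diag}Z$, and $\operatorname{Diag}\gamma$ is the diagonal matrix with diagonal $\gamma$.

For $\gamma\in(0,\infty)^M$ and $D:=\operatorname{Diag}\gamma$, let $Q_\gamma$ be the orthogonal projection onto $D^{-1/2}L$, and set
$$G(\gamma):=D^{1/2}Q_\gamma D^{1/2}.$$
Conjugation by $D^{-1/2}$ shows that $G(\gamma)$ is the largest symmetric matrix $Z$ with $0\preceq Z\preceq D$ and range in $L$.

Fix $0<\theta<1$. Call a pair $(\xi,Z)$ *admissible* if $\xi\in\Pi$, the matrix $Z$ is symmetric with range in $L$, and
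$$0\preceq Z\preceq\theta\operatorname{Diag}\big((\xi_j^2+Z_{jj})_j\big).$$
For such a pair,
$$Z_{jj}\le\frac{\theta}{1-\theta}\,\xi_j^2. \tag{2.2}$$
The admissible pairs therefore form a compact set, which contains $\Pi\times\{0\}$. The maximality of $G(\gamma)$ has the following consequence.

(∗) *If $(\xi,Z)$ is admissible, all $\xi_j$ are positive, and $\gamma_j:=\xi_j^2+Z_{jj}$, then $Z\preceq\theta G(\gamma)$ and $(\xi,\theta G(\gamma))$ is admissible.*

For the last assertion, note that $\theta G(\gamma)\preceq\theta D$ and $\gamma_j\le\xi_j^2+\theta G(\gamma)_{jj}$.

**Lemma 2.10.** *Let $H:=A^{T}A$. Every admissible pair satisfies*
$$\Phi(\xi,Z):=\langle H\xi,\xi\rangle+\operatorname{tr}(HZ)\le\max_{\zeta\in\Pi}\|A\zeta\|^2.$$

*Proof.* Among the admissible pairs maximizing $\Phi$, choose one, $(\xi,Z)$, for which $\operatorname{tr}Z$ is largest. It suffices to show that $\operatorname{tr}(HZ)=0$. Suppose that $\operatorname{tr}(HZ)>0$.

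Step 1: Normalization. By (2.2), the rows and columns of $Z$ vanish outside the support $J$ of $\xi$. Replace $\mathbb R^M$, $L$ and $\Pi$ by their intersections with $\mathbb R^J$. Admissible pairs for the new data are admissible for the old data, so we may assume that all $\xi_j>0$. By (∗) and the choice of the pair, $Z=\theta G(\gamma)$ with $\gamma_j=\xi_j^2+Z_{jj}$.

A positive diagonal change of coordinates, applied also to $L$, $\Pi$ and $A$, preserves admissibility and $\Phi$. We may thus assume that $\gamma=\mathbf 1:=(1,\dots,1)$. Let $Q$ be the orthogonal projection onto $L$, and let $P:=I-Q$. Then
$$Z=\theta Q,\qquad \xi_j^2=1-\theta Q_{jj}=1-\theta+\theta P_{jj}. \tag{2.3}$$

If the columns of $V$ form an orthonormal basis of $L$, then $G(\gamma)=V(V^TD^{-1}V)^{-1}V^T$ for all $\gamma$. Hence $G$ is smooth. Expanding the two inverses gives
$$G(\mathbf 1+h)=Q+Q\Delta Q-Q\Delta P\Delta Q+O(\|h\|^3),\qquad\Delta:=\operatorname{Diag}h. \tag{2.4}$$

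Step 2: Choice of a direction. The matrix $W:=Q\circ Q$ has nonnegative entries and row sums $Q_{jj}\le1$. Thus $I-\theta W$ is invertible, and its inverse has nonnegative entries. Define
$$\mu:=\theta(I-\theta W)^{-1}\operatorname{diag}(QHQ)\ge0,\qquad R:=H+\operatorname{Diag}\mu.$$
Since $\operatorname{diag}(Q(\operatorname{Diag}\mu)Q)=W\mu$, we have
$$\theta\operatorname{diag}(QRQ)=\mu. \tag{2.5}$$
Let $\lambda$ be the largest eigenvalue of $QRQ$. It is positive, because $R\succeq H$ and $\operatorname{tr}(HQ)>0$. Take a corresponding unit eigenvector $x\in L$.

Step 3: A curve of admissible pairs. By (2.4), the derivative of $\gamma\mapsto\gamma-\theta\operatorname{diag}G(\gamma)$ at $\mathbf 1$ is $I-\theta W$. By (2.3) and the inverse function theorem, there is a smooth curve $\gamma(t)$ with $\gamma(0)=\mathbf 1$ and
$$\gamma_j(t)=(\xi_j+tx_j)^2+\theta G(\gamma(t))_{jj}\quad\text{for all }j. \tag{2.6}$$
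The pairs $(\xi+tx,\theta G(\gamma(t)))$ are admissible for small $|t|$. Let $\varphi(t)$ be the value of $\Phi$ on them. Using (2.6), we can write
$$\varphi(t)=\langle R(\xi+tx),\xi+tx\rangle+\theta\operatorname{tr}\big(RG(\gamma(t))\big)-\langle\mu,\gamma(t)\rangle.$$

Insert (2.4) with $h=\gamma(t)-\mathbf 1$. The terms linear in $h$ cancel by (2.5). With $\eta:=\gamma'(0)$ and $F:=Q(\operatorname{Diag}\eta)P(\operatorname{Diag}\eta)Q$, we get
$$\varphi(t)=\varphi(0)+2t\langle R\xi,x\rangle+t^2\big(\lambda-\theta\operatorname{tr}(RF)\big)+O(|t|^3). \tag{2.7}$$
The matrix $F$ is positive semidefinite with range in $L$, so $\operatorname{tr}(RF)\le\lambda\operatorname{tr}F$.

Step 4: We show that $\theta\operatorname{tr}F<1$. Put
$$\Lambda:=Q\circ P=\operatorname{Diag}(\operatorname{diag}Q)-W=\operatorname{Diag}(\operatorname{diag}P)-P\circ P.$$
As $P\circ P\succeq0$, we have
$$\operatorname{tr}F=\langle\Lambda\eta,\eta\rangle\le\sum_jP_{jj}\eta_j^2. \tag{2.8}$$
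Differentiating (2.6) at $0$ and using (2.3) gives
$$2\xi_jx_j=\eta_j-\theta(W\eta)_j=\xi_j^2\eta_j+\theta(\Lambda\eta)_j.$$
In other words, $x=(a+b)/2$, where $a_j:=\xi_j\eta_j$ and $b_j:=\theta(\Lambda\eta)_j/\xi_j$. In particular $\eta\neq0$. By (2.3) and (2.8),
$$\langle a,b\rangle=\theta\operatorname{tr}F\le\|a\|^2-(1-\theta)\|\eta\|^2<\|a\|^2,$$
so $a\ne b$. Consequently
$$\theta\operatorname{tr}F=\langle a,b\rangle=\|x\|^2-\tfrac14\|a-b\|^2<1.$$

The coefficient of $t^2$ in (2.7) is therefore positive. This contradicts the maximality of $\varphi(0)$. □

*Proof of Proposition 2.9.* Choose $Z$ of largest trace such that $(w,Z)$ is admissible. By (∗), $Z=\theta G(\gamma)$ with $\gamma_j=w_j^2+Z_{jj}$. Thus $w_j^2/\gamma_j=1-\theta(Q_\gamma)_{jj}$, and
$$\sum_jw_j^2/\gamma_j=M-\theta(M-k).$$
The map $A':=AD^{1/2}Q_\gamma D^{-1/2}$ agrees with $A$ on $L$, and
$$\sum_j\gamma_j\|A'e_j\|^2=\operatorname{tr}(HG(\gamma))=\theta^{-1}\operatorname{tr}(HZ).$$
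The Cauchy–Schwarz inequality and Lemma 2.10 give
$$\Big(\sum_jw_j\|A'e_j\|\Big)^2\le\frac{M-\theta(M-k)}{\theta}\Big(\max_{\xi\in\Pi}\|A\xi\|^2-\|Aw\|^2\Big).$$
It remains to let $\theta\to1$. □

### 2.4. Proof of the main theorem: Hilbert spaces

**Proposition 2.11.** *Let $X$ be a Hilbert space, $E$ an $n$-dimensional subspace, and $Y:=E^\perp$. Let $C$ be a bounded closed convex set with $B_Y\subset C+E$. There are $c\in X$ and a bounded linear map $T:Y\to E$ such that*
$$c+\frac{u}{\sqrt{n+1}}+Tu\in C\quad\text{for all }u\in B_Y. \tag{2.9}$$
*In particular, $C$ contains a ball of radius $1/\sqrt{n+1}$ and codimension $n$.*

*Proof.* Translating along $E$, we may assume that $0\in C$. We identify $X^*$ with $X$. Then $C=C^{\circ\circ}$, and the hypothesis gives $C^\circ\cap Y\subset B$. Fix $s>0$ with $C\subset sB$.

Let $\mathcal F\subset C^\circ$ be finite and nonempty, and let $\beta>\sqrt{n+1}$. Put $X_0:=\operatorname{span}(\mathcal F\cup E)$ and $Y_0:=X_0\cap Y$. By adding finitely many vectors of $X_0$ of norm $1/s$, enlarge $\mathcal F$ to a set $\{\phi_1,\dots,\phi_M\}\subset C^\circ\cap X_0$ such that
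$$\{x\in X_0:\langle\phi_j,x\rangle\le1\text{ for all }j\}\subset2sB. \tag{2.10}$$
Write $\phi_j=a_j+\alpha_j$ with $a_j\in Y_0$ and $\alpha_j\in E$.

Step 1: There are a linear map $S:E\to Y_0$ and vectors $y\in Y_0$, $z\in E$ such that
$$\|a_j-S\alpha_j-y\|\le\beta\,(1-\langle\alpha_j,z\rangle)\quad\text{for all }j. \tag{2.11}$$
Consider the expression
$$\sum_jw_j\big(\|a_j-S\alpha_j-y\|+\beta\langle\alpha_j,z\rangle\big).$$
It is continuous, convex in $(S,y,z)$, and linear in $w$, which ranges over the compact simplex of probability vectors. By the minimax theorem [16], it suffices to show that for each $w$ its infimum over $(S,y,z)$ is at most $\sqrt{n+1}$.

If $\sum w_j\alpha_j\ne0$, the infimum is $-\infty$. Otherwise, discard the indices with $w_j=0$ and apply Proposition 2.9 to
$$L:=\Big\{\xi:\sum\xi_j=0,\ \sum\xi_j\alpha_j=0\Big\},\qquad A\xi:=\sum\xi_ja_j\in Y_0.$$
Here $k\le n+1$, and $\Pi$ consists of probability vectors. For $\xi\in\Pi$ we have $A\xi=\sum\xi_j\phi_j\in C^\circ\cap Y$, so $\|A\xi\|\le1$. Every map $A'$ agreeing with $A$ on $L$ has the form $A'e_j=a_j-S\alpha_j-y$. Taking $z=0$, we obtain the required bound.

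Step 2: An affine solution of the finite system. For $v\in Y$ define
$$x(v):=v-S^*v+(1-\langle y,v\rangle)z,$$
where $S^*:Y\to E$ is the adjoint of $S$. Put $\sigma_j:=1-\langle\alpha_j,z\rangle$, which is nonnegative by (2.11). Then
$$\begin{aligned}\langle\phi_j,x(v)\rangle&=1+\langle a_j-S\alpha_j-y,v\rangle-\sigma_j(1-\langle y,v\rangle)\\&\le1+\sigma_j\big(\beta\|v\|+\langle y,v\rangle-1\big).\end{aligned}$$
Take $v=u/\beta-y/\beta^2$ with $u\in B_Y$. From $\|\beta v+y/\beta\|\le1$ we get $\beta^2\|v\|^2+2\langle y,v\rangle\le1$, and hence
$$\beta\|v\|+\langle y,v\rangle\le\tfrac12\big(1+\beta^2\|v\|^2\big)+\langle y,v\rangle\le1.$$
For this $v$ we can write $x(v)=c+u/\beta+Tu$, where $c\in X_0$ and the linear map $T:Y\to E$ vanishes on $Y\cap Y_0^\perp$. We have shown that
$$\langle\phi_j,\,c+u/\beta+Tu\rangle\le1\quad\text{for all }j\text{ and all }u\in B_Y. \tag{2.12}$$
Using (2.10) for $\pm u\in B_{Y_0}$, we find $\|c\|\le2s$ and $\|T\|\le2s$.

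Step 3: Passage to the limit. Let $\mathcal F$ increase through the finite subsets of $C^\circ$, and let $\beta$ decrease to $\sqrt{n+1}$. Identify each $T$ with an $n$-tuple of vectors in $Y$. The pairs $(c,T)$ form a bounded net in $X\times Y^n$, so they have a weak cluster point, which we also call $(c,T)$. By (2.12),
$$\langle\phi,\,c+u/\sqrt{n+1}+Tu\rangle\le1\quad\text{for all }\phi\in C^\circ,\ u\in B_Y.$$
Since $C=C^{\circ\circ}$, this is (2.9).

Finally, put $r:=1/\sqrt{n+1}$. The subspace $Y':=\{ru+Tu:u\in Y\}$ is closed and of codimension $n$. As $\|ru+Tu\|\ge r\|u\|$, it follows from (2.9) that $c+rB_{Y'}\subset C$. □

### 2.5. Proof of the main theorem: optimality

The following construction is similar to the block decompositions in [11, 15].

**Example 2.12.** Let $p\in\{1,2\}$. Write $\ell_p$ as the $\ell_p$-sum of $E=\ell_p^n$ and $n+1$ copies $Y_0,\dots,Y_n$ of $\ell_p$. For $z\in\mathbb R^n$ put
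$$\lambda_0(z):=1-\sum_{j=1}^nz_j,\qquad\lambda_j(z):=z_j\quad(1\le j\le n). \tag{2.13}$$
Define the closed convex set
$$C_1:=\{(z,y_0,\dots,y_n):\|y_j\|^p\le\lambda_j(z)\text{ for }0\le j\le n\}.$$
If $(z,y)\in B$ and $z':=(\|y_j\|^p)_{j=1}^n$, then $(z',y)\in C_1$ and $\|z-z'\|\le2$. Hence $B\subset C_1+2B_E$.

Suppose that $c+rB_Y\subset C_1$, where $c=(z,y)$ and $Y$ has finite codimension. Pick $j$ with $\lambda_j(z)\le1/(n+1)$, and a unit vector $u\in Y\cap Y_j$. Since $c\pm ru\in C_1$,
$$r\le\max_\pm\|y_j\pm ru\|\le(n+1)^{-1/p}.$$
The sets $C:=(\rho-\delta)C_1$ and $K:=2(\rho-\delta)B_E+\delta B$ now have all the properties in Theorem 2.3(iv).

## 3. Applications to Convex Functions and Successive Radii

In [3, Section 4], CEL functions are studied through the inf-convolution with the indicator function of a compact set. An upper bound for this inf-convolution passes to the function itself on a ball of controlled size.

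**Corollary 3.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, let $K$ be compact with $d_n(K)<\rho$, and let $\alpha\in\mathbb R$. Assume that $\inf_{k\in K}f(x-k)\le\alpha$ for all $x\in\rho B$. Then, for each $r$ as in Theorem 2.3, $f\le\alpha$ on some ball of radius $r$ and codimension at most $n$.*

*Proof.* The infimum is attained, so $\rho B\subset\{f\le\alpha\}+K$. Apply Theorem 2.3(i). □

Every subset of $\mathbb R^N$ is CEL, so the qualitative theorem carries no information there. The estimates do. For a convex body $C$ in Euclidean $\mathbb R^N$, define the following radii:

- $r_i(C)$ is the largest radius of an $i$-dimensional ball in $C$;
- $\tilde r_i(C)$ is the largest inradius of an $i$-dimensional orthogonal projection of $C$;
- $R_i(C)$ is the smallest circumradius of such a projection.

**Corollary 3.2.** *Let $C\subset\mathbb R^N$ be a convex body, $1\le i\le N$, and $n:=N-i$. Then*
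$$\tilde r_i(C)\le\sqrt{n+1}\;r_i(C)\qquad\text{and}\qquad R_{n+1}(C)\le(n+1)\sqrt{i+1}\;r_i(C).$$
*The constant in the first inequality is optimal whenever $i\ge n+1$.*

For $N=3$ and $i=2$, the first inequality is [7, Theorem 2.2]. The general bound in [7, Corollary 4.1] has constant $i$. For $n\ge1$, the second inequality improves the constant $2^n\sqrt{(n+1)(i+1)}$ of [8, Theorem 1.1]. It is better than the Perel'man–Pukhov constant $i+1$ (see [8]) when $(n+1)^2<i+1$.

*Proof.* The first inequality is Proposition 2.11, after a translation and a dilation.

For the second we use a box argument like that of [8, Section 4], with projections in place of sections. Choose orthonormal vectors $u_1,\dots,u_{n+1}$ successively, each minimizing the width of $C$ among the directions orthogonal to its predecessors. These widths are nondecreasing. The last one, $\omega$, is the minimal width of the projection of $C$ onto $\{u_1,\dots,u_n\}^\perp$.

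By Steinhagen's theorem [17], the minimal width of an $i$-dimensional convex body is at most $2\sqrt{i+1}$ times its inradius. So $\omega\le2\sqrt{i+1}\,\tilde r_i(C)$. The projection of $C$ onto $\operatorname{span}\{u_1,\dots,u_{n+1}\}$ lies in a cube of side $\omega$, whence $R_{n+1}(C)\le\sqrt{n+1}\,\omega/2$. Now apply the first inequality.

To prove optimality, let $i\ge n+1$ and $\varepsilon>0$. With the notation (2.13), put
$$C_\varepsilon:=\{(y,z)\in\mathbb R^i\times\mathbb R^n:\|y\|\le1,\ y_{j+1}^2\le\lambda_j(z/\varepsilon)\text{ for }0\le j\le n\}.$$
Its projection onto $\mathbb R^i$ is the unit ball, so $\tilde r_i(C_\varepsilon)\ge1$. Also, $\|z\|\le\varepsilon$ on $C_\varepsilon$.

Let $c+rB_Y\subset C_\varepsilon$, where $c=(\bar y,\bar z)$, $\dim Y=i$ and $r>\varepsilon$. The $\mathbb R^n$-component of a unit vector in $Y$ has norm at most $\varepsilon/r$. Thus all singular values of the orthogonal projection $Y\to\mathbb R^i$ are at least $\sqrt{1-\varepsilon^2/r^2}$. The same holds for its adjoint, since the dimensions agree.

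For each $j$ there is therefore a vector $v\in rB_Y$ with $v_{j+1}^2\ge r^2-\varepsilon^2$. Averaging the $j$-th defining inequality at $c\pm v$ gives $r^2-\varepsilon^2\le\lambda_j(\bar z/\varepsilon)$. Summing over $j$, we conclude that
$$r_i(C_\varepsilon)^2\le\frac1{n+1}+\varepsilon^2.$$
Letting $\varepsilon\to0$ completes the proof. □

## References

[1] K. Ball, M. Prodromou: A sharp combinatorial version of Vaaler's theorem, Bull. London Math. Soc. 41 (2009) 853–858.

[2] J. M. Borwein: Epi-Lipschitz-like sets in Banach space: theorems and examples, Nonlinear Anal. 11 (1987) 1207–1217.

[3] J. M. Borwein, Y. Lucet, B. S. Mordukhovich: Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

[4] J. M. Borwein, H. M. Strójwas: Tangential approximations, Nonlinear Anal. 9 (1985) 1347–1366.

[5] D. V. Cuong, B. S. Mordukhovich, N. M. Nam: Quasi-relative interiors for graphs of convex set-valued mappings, arXiv:1812.00604.

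[6] M. Fabian, B. S. Mordukhovich: Sequential normal compactness versus topological normal compactness in variational analysis, Nonlinear Anal. 54 (2003) 1057–1067.

[7] B. González Merino: Improving bounds for the Perel'man–Pukhov quotient for inner and outer radii, J. Convex Anal. 24 (2017) 1099–1116; numbering as in arXiv:1601.06997.

[8] B. González Merino, B. Marín Gimeno, M. Runge: On the Perelman–Pukhov quotient of successive radii: better and asymptotically optimal bounds, arXiv:2606.30241.

[9] A. D. Ioffe: Codirectional compactness, metric regularity and subdifferential calculus, in: Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc., Providence (2000) 123–163.

[10] M. I. Kadec, M. G. Snobar: Some functionals over a compact Minkowski space, Math. Notes 10 (1971) 694–696.

[11] T. Kania, N. Maślany: Raja's covering index of $L_p$ spaces, arXiv:2512.13249.

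[12] D. R. Lewis: Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207–212.

[13] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[14] H. Rådström: An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc. 3 (1952) 165–169.

[15] M. Raja: A covering index for Banach spaces, arXiv:2503.03721.

[16] M. Sion: On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[17] P. Steinhagen: Über die größte Kugel in einer konvexen Punktmenge, Abh. Math. Sem. Univ. Hamburg 1 (1921) 15–26.
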